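# A Price-based Sampling Policy with Near-Optimal Regret for Multi-Armed Bandits with Side-Observations and Unknown Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic multi-armed bandits in which a bipartite graph determines what each action reveals, and the set of available actions is drawn at random in every step. Soni, Ju, Eryilmaz and Shroff proved a logarithmic regret bound for this model when the activation sets and their probabilities are known. We propose Price-LP-A, a policy that needs neither these nor the horizon. Its regret is at most a multiple of $\log T$ plus a remainder $\tilde O(d+K)$ independent of $T$, where $K$ is the number of actions and $d$ is the value of a covering Linear Program (LP). On every instance, the coefficient of $\log T$ is at most one seventh of the earlier one, and it can vanish when the earlier one does not. For Bernoulli rewards on a directed feedback graph, the coefficient can be made arbitrarily close to the optimal constant. In that model the covering LP also determines the minimax regret, up to logarithmic factors, for every graph, availability distribution and horizon.

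## I. Introduction

In a stochastic Multi-Armed Bandit (MAB) problem, a learner repeatedly chooses among actions with unknown mean rewards. Its regret is the reward lost by not always choosing the best one [1].

Two features of networked systems change this problem. An action may reveal more than its own reward, as when a packet measures links that other routes also use. An action may also be unavailable, because links fail and users go offline. Soni et al. [2] combine the two by adding random *activation sets* to the side-observation model of [3]. Their main theorem bounds the regret of a policy called UCB-LP-A.

That theorem has three limitations. The policy must be given the activation sets and their probabilities, and removing this requirement is posed in [2] as future work. The bound can charge an action once for every set that contains it, and it benefits from the graph only down to accuracy $1/(2K)$. Finally, no lower bound accompanies it.

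The main difficulty is timing. A set that offers an observation cheaply may be too rare to wait for. A set that needs an observation may be too rare to pay for. Asymptotic analysis sees neither effect. We handle both by letting each past appearance of a set bid for the observations that the set still needs.

Our contributions are the following.

- We formulate an LP that weighs the cost of observations against the cost of leaving an activation set unresolved.
- We develop Price-LP-A, which does not know the activation sets, their probabilities or the horizon. Its regret bound holds for all the reward functions allowed in [2], and its coefficient of $\log T$ is at most one seventh of theirs.
- We give a second bound for the same policy. It depends on the activation sets only through the LP value up to the horizon.
- For Bernoulli rewards on a feedback graph, we prove lower bounds that match the leading constant and, up to logarithmic factors, the LP term. We also show that unknown availability forces an additive cost.

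## II. Related Works

**Side-Observation:** Feedback graphs were introduced in [4] and studied with stochastic rewards in [5], [3]. The optimal coefficient of $\log T$ is given by a program of Graves–Lai type [6]. It was studied for Gaussian side-observations in [7], [8] and for linear rewards in [9].

The closest work is by Marinov, Mohri and Zimmert [10]. For an undirected graph with all actions always available, they obtain regret
$$O\big(c^*\log T+d^*\log^2(1/\Delta_{\min})+\gamma(G)K\log K\big).$$
Here $c^*$ is the optimal constant, $d^*$ is the largest value in a sequence of covering LPs, and $\gamma(G)$ is the domination number. They prove a local lower bound for $d^*$ and note that an exact leading constant would be desirable. Our bound has the same form, but it allows unknown random availability and its leading constant approaches the optimum. Kocák and Carpentier [11] determine the minimax regret of every graph at every horizon, up to logarithms, for adversarial rewards and constant availability. Their complexity measure also includes an option to give up exploring.

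**Stochastic Availability:** Sleeping bandits are due to Kleinberg et al. [12]. Cortes et al. [13] extend their optimistic policy to use side-observations. Worst-case rates for contextual graph feedback, in terms of graph parameters, appear in [14].

Asymptotically optimal policies are known for linear bandits with random contexts [15], [16] and for general decision problems [17]. Attaining the asymptotic constant is therefore not, by itself, our claim to novelty. The lower-order terms of [16], for example, grow with $T$ and with the number of contexts. Ours is independent of $T$ and is governed by an LP for which we prove a lower bound. That free observations can give bounded regret was observed in [18], [15].

**Techniques:** Elimination in rounds follows [19]. Capacity constraints proportional to context probabilities, and a primal-dual treatment of them, appear in [16]. Comparing a greedy rule with a stationary randomized rule is the MaxWeight argument [20], [21]. Exponential weights on covering constraints follow [22]. The pattern of estimating, solving a program and then monitoring comes from [23], [9]. Our lower bound uses Assouad-type product priors and a shrinking radius in the spirit of region growing [24].

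## III. Problem Formulation

We use the model of [2]. There are $N$ base-arms and $K$ actions. At time $t$, an index $a_t\in[A]$ is drawn independently, with $\mathbb P(a_t=a)=p_a>0$. The learner sees the activation set $\mathcal K_{a_t}$ and chooses an action $j_t$ in it. Actions that lie in no activation set are left out of all programs below.

### A. Side-information model

The outcomes $X_i(t)$ are i.i.d. over time, independent across base-arms, and independent of the activation sequence. Action $j$ reveals the base-arms in $\mathcal C_j$. It earns $f_j((X_i(t))_{i\in\mathcal F_j})\in[0,1]$, with mean $\mu_j$, where $\emptyset\ne\mathcal F_j\subseteq\mathcal C_j$. The learner knows $\mathcal C_j$, $\mathcal F_j$ and $f_j$. Let $\mathcal P_i=\{j:i\in\mathcal C_j\}$.

Write $X_{i,s}$ for the $s$th observation of base-arm $i$, and $n_i$ for its current number of observations. As in [2], observations are stitched into samples of actions:
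$$\hat f_j(n)=\frac1n\sum_{s\le n}f_j\big((X_{i,s})_{i\in\mathcal F_j}\big).$$
This is an average of $n$ i.i.d. variables with mean $\mu_j$. The learner can compute it for $n\le T_j:=\min_{i\in\mathcal F_j}n_i$.

The *graph model* is the special case with $N=K$, $\mathcal F_j=\{j\}$, $f_j(x)=x$ and Bernoulli outcomes. It includes the social network setting of [2]. Only our lower bounds are restricted to it.

### B. Objective

Let $\Delta_{j,a}=\max_{k\in\mathcal K_a}\mu_k-\mu_j$. The expected regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{j_t,a_t}$. For $j\in\mathcal K_a$, define
$$g_{j,a}=\Big|\mu_j-\max_{k\in\mathcal K_a\setminus\{j\}}\mu_k\Big|,\qquad g_j=\min_{a:\,j\in\mathcal K_a}g_{j,a},\qquad \delta_j=\min_{a:\,j\in\mathcal K_a}\Delta_{j,a},$$
with $g_{j,a}=\infty$ if $\mathcal K_a=\{j\}$. Thus $g_{j,a}$ is the margin by which $j$ wins or loses in $\mathcal K_a$, and $\delta_j$ is the lowest cost at which $j$ can be pulled.

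Put $\Delta_{\min}=\min\{1,\min_jg_j\}$ and $p_{\min}=\min_ap_a$. We write $\mathrm{kl}$ for the Bernoulli relative entropy. The letter $C$ denotes universal constants that may change from line to line.

## IV. LP Minimization Problem

The program $P_1$ of [2] minimizes the number of pulls needed to observe every base-arm. We use two programs that measure regret instead.

For $m\ge0$, let $\varepsilon_m=2^{-m}$ and $\mathcal G_{m,a}=\{j\in\mathcal K_a:g_{j,a}\le\varepsilon_m\}$. An allocation of $x_{j,a}$ pulls to action $j$ in set $a$ observes base-arm $i$ a total of $o_i(x)=\sum_a\sum_{j\in\mathcal K_a\cap\mathcal P_i}x_{j,a}$ times. For a time budget $\tau>0$, define
$$\begin{aligned}P_2:\quad V(\tau)=\min_{x,y\ge0}\ &\sum_a\sum_{j\in\mathcal K_a}\Delta_{j,a}x_{j,a}+\tau\sum_ap_a\sum_{m\ge0}\varepsilon_my_{a,m}\\ \text{s.t. }&\sum_{j\in\mathcal K_a}x_{j,a}\le\tau p_a\quad\forall a,\\ &\varepsilon_m^2\,o_i(x)+y_{a,m}\ge1\quad\forall a,\ m,\ j\in\mathcal G_{m,a},\ i\in\mathcal F_j.\end{aligned}$$
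The first constraint limits each set to its expected number of appearances. Under the second, a set is either resolved to accuracy $\varepsilon_m$ or charged $\varepsilon_m$ per appearance. The best $y$ is determined by $x$ and the resulting objective is continuous, so the minimum is attained. Let
$$d(T)=\sup_{0<\tau\le T}V(\tau),\qquad d=\sup_Td(T).$$
Let $d^{(m_0)}(T)$ be the same quantity with only the rounds $m\ge m_0$ kept in $P_2$.

The second program describes the long run. For $0\le\zeta<1/2$, define
$$\begin{aligned}P_3:\quad c(\zeta)=\min_{x\ge0}\ &\sum_k\delta_kx_k\\ \text{s.t. }&\sum_{k\in\mathcal P_i}x_k\ge\frac1{\mathrm{kl}(\mu_j+\zeta\delta_j,\ \mu_j+(1-\zeta)\delta_j)}\quad\forall j\text{ with }\delta_j>0,\ i\in\mathcal F_j.\end{aligned}$$
Its value is continuous in the right-hand side, so $c(\zeta)\to c(0)$ as $\zeta\to0$.

## V. Price-LP-A Policy

We first describe an index policy, Price-A, which competes with $P_2$ without solving it. Price-LP-A alternates between Price-A and a schedule computed from an empirical version of $P_3$.

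### A. Price-A Explained

Fix an integer $\beta$ and put $n(m)=\beta4^m$. Each set has active actions $\mathcal B_{0,a}=\mathcal K_a$ and
$$\mathcal B_{m+1,a}=\Big\{j\in\mathcal B_{m,a}:\hat f_j(n(m))\ge\max_{k\in\mathcal B_{m,a}}\hat f_k(n(m))-\tfrac38\varepsilon_m\Big\}.\tag{1}$$
Its *current round* $m_a$ is the first $m$ such that $|\mathcal B_{m,a}|=1$ or some $j\in\mathcal B_{m,a}$ has $T_j<n(m)$. The set is *finished* if $|\mathcal B_{m_a,a}|=1$. This state can be computed from stored samples, even for a set that appears for the first time.

An action eliminated from set $a$ in a round $m<m_a$ carries the charge $e_{j,a}=\varepsilon_m$. Active actions have charge zero. An unfinished set requests the base-arms in $\mathcal D_a=\bigcup_{j\in\mathcal B_{m_a,a}}\mathcal F_j$, with weights
$$\omega_{a,i}=\frac{2^{-n_i}\,\mathbf 1\{i\in\mathcal D_a\}}{\sum_{i'\in\mathcal D_a}2^{-n_{i'}}}.$$
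Let $w_a$ count the appearances of set $a$ before the current step. The *price* of base-arm $i$ is
$$\lambda_i=\sum_{a\text{ unfinished}}w_a\,\frac{\varepsilon_{m_a}}{n(m_a)}\,\omega_{a,i}.\tag{2}$$

> **Algorithm 1: Price-A with parameter $\beta$**
>
> For $t=1,2,\dots$:
> 1. Observe $\mathcal K_{a_t}$ and update the state of every set seen so far by (1).
> 2. Compute the prices (2).
> 3. Pull an action $j\in\mathcal K_{a_t}$ that maximizes $\sum_{i\in\mathcal C_j}\lambda_i-e_{j,a_t}$.

An eliminated action is pulled only if its observations are worth its charge. If the sets and probabilities are known, one may use $w_a=(t-1)p_a$ for all $a$. We call this the *informed* version.

### B. Price-LP-A Explained

The policy works in stages. After the learning phase of a stage, it computes $\hat\Delta_{j,a}$, $\hat g_{j,a}$, $\hat g_j$ and $\hat\delta_j$ as in Section III, from the empirical means and the sets seen in that phase. The *leader* of a seen set is its empirically best action. An action is *monitored* if it lies in a seen set of size at least two. For such an action, put
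$$\rho_j=\begin{cases}1/\mathrm{kl}\big(\hat\mu_j+2\eta\hat g_j,\ \hat\mu_j+(1-3\eta)\hat g_j\big)&\text{if }\hat\delta_j>0,\\ (\eta\hat g_j)^{-2}&\text{if }\hat\delta_j=0.\end{cases}$$
In the first case $\hat g_j=\hat\delta_j$. The schedule $z$, indexed by the actions of seen sets, solves
$$\min_{0\le z_k\le h}\ \sum_k\hat\delta_kz_k\quad\text{s.t.}\quad\sum_{k\in\mathcal P_i}z_k\ge\rho_j\quad\forall\text{ monitored }j,\ i\in\mathcal F_j.\tag{3}$$

> **Algorithm 2: Price-LP-A with parameter $\eta\in(0,1/100]$**
>
> Let $h_1=\lceil2NK/\eta\rceil$ and $h_{\ell+1}=h_\ell^2$. Stage $\ell$ discards all earlier data and uses $h=h_\ell$ and $L=20\log h$.
> 1. *Learning phase.* Run Price-A for $h$ steps with $\beta=\lceil64L/\eta^2\rceil$. Record $T_j^0=T_j$ and $\hat\mu_j=\hat f_j(T_j^0)$, with $\hat f_j(0)=0$.
> 2. *Entry test.* End the stage unless $T_j^0\eta^2\hat g_j^2\ge L$ for every monitored $j$.
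> 3. Solve (3). For each $k$, choose a seen set $a(k)$ that attains $\hat\delta_k$.
> 4. *Holding phase.* Block $r=1,2,\dots$ lasts $2^rh^4$ steps. Put $b_r=L+(1+\eta)r\log2$. When set $a$ is offered, pull an action $k$ with $a(k)=a$ that has had fewer than $\lceil z_kb_r\rceil$ pulls in this holding phase. If there is none, pull the leader.
> 5. End the stage as soon as one of the following occurs:
>    - (i) an unseen set is offered, in which case any action is pulled first;
>    - (ii) a block ends with a quota unfilled;
>    - (iii) some monitored $j$ has $|\hat f_j(T_j)-\hat\mu_j|>2\eta\hat g_j$, where $T_j$ counts the samples of both phases.

## VI. Theoretical Results

**Assumption 1.** Every activation set has a unique optimal action, that is, $\Delta_{\min}>0$.

**Theorem 1.** *The following hold for every instance and every $T\ge1$.*

*(a) If $\beta\ge256\log(2NKT)$, then Price-A satisfies*
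$$R(T)\le40\big(32\beta\,d(T)+\kappa\big)\log(eT)+11,$$
*where $\kappa=\min\{A,K\}$. For the informed version, $\kappa=0$.*

*(b) Price-LP-A satisfies*
$$R(T)\le C\big(\eta^{-2}d(T)+K\big)\log^2(NKT/\eta).$$

*(c) Under Assumption 1, Price-LP-A also satisfies*
$$R(T)\le(1+16\eta)\,c(12\eta)\log T+C\big(\eta^{-2}d+K\big)\log^2\frac{NK}{\eta\,p_{\min}\Delta_{\min}}.$$

*Proof (Sketch).* The prices paid by Price-A are at most a constant times the accumulated uncertainty of the offered sets. Comparison with an optimal solution of $P_2$ gives a reverse inequality with a larger constant and an error controlled by $d(T)$. Together these bound the uncertainty. An inaccurate holding phase ends quickly, and an accurate one that lasts follows a nearly optimal solution of $P_3$. Appendix A gives the full proof. ∎

Part (c) is our main result. If the horizon is known, as in [2], then $\eta=\min\{1/100,(\log T)^{-1/3}\}$ gives $R(T)\le(c(0)+o(1))\log T$.

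We next compare with [2, Theorem 1] as stated there. For large $T$, its coefficient of $\log T$ is
$$c_S=\sum_a\sum_{j:\Delta_{j,a}>0}2\Big[\gamma_{j,a}4^{\bar m}+\big(4^{m_{j,a}}-4^{\bar m}\big)_+\Big]\Delta_{j,a}.\tag{4}$$
Here $m_{j,a}$ is the first $m$ with $\varepsilon_m<\Delta_{j,a}/2$, and $\bar m$ is the last round of LP sampling. The definition of $\bar m$ forces $2^{\bar m}\le2K$, and we read $4^{\bar m}=0$ if there is no such round. The weights satisfy $\gamma_{j,a}\ge p_az^*_{j,a}$ for a solution $z^*$ of $P_1$, so $o_i(\gamma)\ge1$ for all $i$. Let $d_S$ be the explicit estimate given there for the additive $O(K)$ term. It satisfies $d_S\ge32\sum_a\sum_{j:\Delta_{j,a}>0}1/\Delta_{j,a}$.

**Theorem 2 (Baseline).** *Under Assumption 1,*
$$c(\zeta)\le\frac{c_S}{16(1-2\zeta)^2}\qquad\text{and}\qquad d\le6\sum_j\frac1{g_j}\le d_S.$$
*In particular, the coefficient of $\log T$ in Theorem 1(c) is at most $c_S/7$.*

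*Proof (Sketch).* The pull counts behind (4), once scaled down, are feasible for $P_3$. A greedy allocation is feasible for $P_2$. Appendix B gives the full proof. ∎

Call a policy *consistent* if $R(T)=o(T^\alpha)$ for all $\alpha>0$ and all means satisfying Assumption 1.

**Theorem 3 (Lower bounds).** *Consider the graph model. In (a)–(c), the graph, the activation sets and their probabilities are arbitrary, and policies may know them.*

*(a) If $\mu\in(0,1)^K$ satisfies Assumption 1, every consistent policy has $\liminf_TR(T)/\log T\ge c(0)$.*

*(b) Let $\mu\in[1/4,3/4]^K$, $m_0\ge4$ and $T\ge1$. Let $M$ be the minimax regret at horizon $T$ over the means $\nu$ with $\|\nu-\mu\|_\infty\le2\varepsilon_{m_0}$. Then*
$$d_\mu^{(m_0)}(T)\le C(M+1)\log^8(2KT).$$

*(c) Let $M(T)$ be the minimax regret over all $\mu\in[0,1]^K$. Then*
$$\sup_\mu d_\mu(T)\le C\big(M(T)+1\big)\log^8(2KT).$$

*(d) For every integer $s\ge2$ there is a graph with $K=15s^3+1$ and the following property. Every policy that is not given the activation sets has $R(s^3)\ge s^2/6$ on some instance with $A=s^2+1$ and $d\le12s$.*

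*Proof (Sketch).* Part (a) is the classical argument of [1], [6], included for completeness. For (b), we run a minimax policy on random perturbations of $\mu$ and assemble its expected pulls into a solution of $P_2$. Part (c) follows by scaling, and (d) is a direct construction. Appendix C gives the full proof. ∎

By Theorems 1(a) and 3(c), $M(T)+1$ and $\sup_\mu d_\mu(T)+1$ agree up to logarithmic factors. Theorem 3(b) is a local version: the rounds $m\ge m_0$ of $P_2$ must be paid for even by a learner who is told the means to within $2\varepsilon_{m_0}$.

The results also describe the cost of unknown availability. It leaves the asymptotic constant unchanged, and it adds only $O(\min\{A,K\}\log(eT))$ to the bound of Theorem 1(a). Theorem 3(d) shows that this term cannot be dropped. On those instances the informed policy has regret $\tilde O(\sqrt A)$, while every uninformed policy has worst-case regret $\Omega(A)$.

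## VII. Examples

### A. Social Network

Let user 1 observe all $K\ge3$ users. With probability $p$, only user 1 is online. Otherwise users $2,\dots,K$ are online, and all but one of them have gap $\Delta\le1/(2K)$. Equation (4) gives $c_S\ge6(K-2)/\Delta$. In contrast, $\delta_1=0$, so $c(\zeta)=0$.

Allocating $\tau p$ pulls to user 1 covers every round with $4^m\le\tau p$. A required round remains uncovered only if $\tau p<\Delta^{-2}$, and the penalty is then at most $2\sqrt{\tau/p}\le2/(p\Delta)$. With Theorem 2, this shows that for fixed $\eta$ Price-LP-A has regret $\tilde O(\min\{1/p,K\}/\Delta)$, uniformly in $T$.

### B. Communication Network Example

Let the actions be paths and the base-arms be links. Suppose every link lies on a path that is optimal under some failure pattern. These paths have $\delta_k=0$ and together observe all links, so $c(\zeta)=0$. Price-LP-A then has bounded regret without being told the failure patterns.

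## VIII. Conclusion and Future Work

Pricing observations removes the need to know the availability distribution. In the graph model it gives a nearly optimal leading constant together with near-optimal finite-horizon guarantees. For general reward functions we prove only upper bounds, and a policy that exploits the form of $f_j$ may do better. We have not optimized constants or logarithmic powers, and we report no simulations. Tight bounds for general $f_j$, and availability that is correlated over time, are natural next steps.

## Appendix A: Proof of Theorem 1

The supporting lemmas are in Appendix D.

### A. Definition of the event $E$

Generate the table $(X_{i,s})$ in advance, independently of the activation sequence. The table alone determines all the sets $\mathcal B_{m,a}$. Let
$$E=\big\{|\hat f_j(n(m))-\mu_j|\le\varepsilon_m/16\ \text{ for all }j\text{ and all }m\text{ with }n(m)\le T\big\}.$$
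By Lemma 1, $\mathbb P(E^c)\le2KTe^{-\beta/128}\le1/T$. So $E^c$ contributes at most 1 to the regret. In the next subsection we fix a table in $E$ and take expectations over the activation sequence.

### B. Regret analysis of Price-A

For every set $a$, seen or not, define at the start of step $t$
$$I_{a,m}(t)=\mathbf 1\big\{|\mathcal B_{m,a}|\ge2\text{ and }T_j<n(m)\text{ for some }j\in\mathcal B_{m,a}\big\},\qquad u_a(t)=\max_m\varepsilon_mI_{a,m}(t).$$
Then $u_a=\varepsilon_{m_a}$ if $a$ is unfinished, and $u_a=0$ otherwise. It is nonincreasing in $t$. Put
$$\bar u_t=\mathbb E\sum_ap_au_a(t)=\mathbb E\,u_{a_t}(t),\qquad U=\sum_{t\le T}\bar u_t,\qquad \Pi_t=\sum_{i\in\mathcal C_{j_t}}\lambda_i(t).$$

**1) Upper bound on the payments $\Pi_t$.** Fix a set $a$ and a round $m$. While $a$ is unfinished and in round $m$, step $t$ multiplies $W=\sum_{i\in\mathcal D_a}2^{-n_i}$ by $1-\frac12\sum_{i\in\mathcal C_{j_t}}\omega_{a,i}$. Initially $W\le N$. After each such step $W\ge2^{-n(m)}$, because some requested count was below $n(m)$ before it. Summing over these steps gives
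$$\sum_t\sum_{i\in\mathcal C_{j_t}}\omega_{a,i}(t)\le2\big(\log N+n(m)\log2\big)\le2n(m).$$
So one unit of $w_a$ contributes at most $2\varepsilon_m$ to $\sum_t\Pi_t$ during round $m$. A unit added at time $s$ therefore contributes at most $4u_a(s)$ in total. In both versions of the policy,
$$\mathbb E\sum_{t\le T}\Pi_t\le4U.\tag{5}$$

**2) Regret in terms of $U$.** An active action has a nonnegative index, so $e_{j_t,a_t}\le\Pi_t$. Lemma 2 gives $\Delta_{j_t,a_t}\le e_{j_t,a_t}+u_{a_t}(t)$. By (5), the expected regret is at most $5U$.

**3) Lower bound on the payments.** Fix $t\ge2$ and put $\tau=(t-1)/(64\beta)$. Let $(x,y)$ be optimal for $P_2$ with budget $\tau$, and write $V(\tau)=V_x+V_y$ for the two parts of its objective.

Consider the rule that pulls $j$ in set $a$ with probability $x_{j,a}/(\tau p_a)$, and gives any remaining probability to an optimal action. It observes base-arm $i$ with probability at least $o_i(x)/\tau$. Its expected charge is at most $4V_x/\tau$ by Lemma 2. The prices are independent of $a_t$, the policy maximizes its index, and $\Pi_t$ is at least that index. Hence
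$$\mathbb E\,\Pi_t\ge\frac1\tau\,\mathbb E\sum_i\lambda_i(t)\,o_i(x)-\frac{4V_x}\tau.\tag{6}$$

Let $m_a^\circ$ be the first $m$ with $y_{a,m}>1/2$, or $\infty$ if there is none. Define
$$\phi_m(a)=I_{a,m}(t)\,\mathbf 1\{m<m_a^\circ\},\qquad v_a=\max_m\varepsilon_m\phi_m(a).$$
Either $v_a=u_a(t)$, or $v_a=0$ and $u_a(t)\le\varepsilon_{m_a^\circ}\le2\sum_m\varepsilon_my_{a,m}$. Therefore
$$\mathbb E\sum_ap_av_a\ge\bar u_t-2V_y/\tau.\tag{7}$$
If $v_a>0$, then $y_{a,m_a}\le1/2$, and $\mathcal B_{m_a,a}\subseteq\mathcal G_{m_a,a}$ by Lemma 2. So $o_i(x)\ge4^{m_a}/2$ for all $i\in\mathcal D_a$, and (2) gives
$$\frac1\tau\sum_i\lambda_io_i(x)\ge\frac1{2\beta\tau}\sum_aw_av_a=\frac{32}{t-1}\sum_aw_av_a.\tag{8}$$

With the table and $t$ fixed, $\phi_m:[A]\to\{0,1\}$ is determined by the set $\{j:T_j<n(m)\}$. It therefore lies in a fixed class of at most $2^{\min\{A,K\}}$ functions. Also $v_a\le\sum_m\varepsilon_m\phi_m(a)\le2v_a$. Applying Lemma 3 for each $m$,
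$$\mathbb E\sum_aw_av_a\ge\frac12\sum_m\varepsilon_m\Big(\frac{t-1}2\,\mathbb E\sum_ap_a\phi_m(a)-\kappa\Big)\ge\frac{t-1}4\,\mathbb E\sum_ap_av_a-\kappa.\tag{9}$$
For the informed version, the inequality between the outer terms is immediate with $\kappa=0$. Combining (6)–(9),
$$\mathbb E\,\Pi_t\ge8\bar u_t-\frac{16V(\tau)}\tau-\frac{32\kappa}{t-1}\ge8\bar u_t-\frac{1024\beta d(T)+32\kappa}{t-1}.$$

**4) Conclusion.** Sum over $2\le t\le T$, and use (5) and $\bar u_1\le1$. This yields
$$U\le2+\big(256\beta d(T)+8\kappa\big)\log(eT)\tag{10}$$
for every table in $E$. Step 2 and the contribution of $E^c$ now give part (a).

### C. One stage of Price-LP-A

Give each stage its own independent table and activation sequence. Throughout this subsection we condition on the stage being started.

**1) Concentration.** Let
$$\Lambda=\sup_{j,\,n\ge1}\big[n\,\mathrm{kl}(\hat f_j(n),\mu_j)-2\log n\big],\qquad E'=\{\Lambda\le L\}.$$
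By Lemma 1, $\mathbb P(\Lambda\ge x)\le4Ke^{-x}\le he^{-x}$. So $E'$ fails with probability at most $h^{-19}$. The function $(L+2\log n)/(2n)$ decreases in $n$, so on $E'$ Pinsker's inequality gives
$$|\hat f_j(n)-\mu_j|\le\sqrt{L/n_0}\qquad\text{whenever }1\le n_0\le h\text{ and }n\ge n_0.\tag{11}$$
In particular, $E'$ implies the event $E$ for the learning phase. Also $\beta\ge256\log(2NKh)$, so part (a) applies to that phase.

Call a holding phase *accurate* if $|\hat\mu_j-\mu_j|\le3\eta\hat g_j$ for all monitored $j$. On $E'$, the entry test and (11) bound every running error by $\eta\hat g_j$. Hence, on $E'$, the holding phase is accurate and rule (iii) never applies.

If $k$ leads a seen set $a$ and $j\ne k$ belongs to it, then $\hat g_j,\hat g_k\le\hat\Delta_{j,a}$. So in an accurate phase all leaders are optimal, and for every seen $a$,
$$(1-6\eta)\hat\Delta_{j,a}\le\Delta_{j,a}\le(1+6\eta)\hat\Delta_{j,a}.\tag{12}$$

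**2) Cost of the schedule.** When the entry test is passed,
$$3\eta\le\rho_j\le(\eta\hat g_j)^{-2}\le T_j^0/L\le h/L.\tag{13}$$
The first two inequalities are clear if $\hat\delta_j=0$. If $\hat\delta_j>0$, the second is Pinsker's inequality. The first then follows from $\hat\mu_j+\hat g_j\le1$ and from $\mathrm{kl}(x,y)\le\log\frac{1-x}{1-y}\le\frac{y-x}{1-y}$ for $x<y$.

By (13), the pull counts of the learning phase, divided by $L$, are feasible for (3). Let $\theta=\sum_kz_k\Delta_{k,a(k)}$, with $\theta=0$ if the test fails. Always $\theta\le Kh\le h^2$. Let $R_0$ be the sum of the gaps incurred during learning. On $E'$, optimality of $z$ and (12) give $\theta\le2R_0/L$. Thus
$$\mathbb E\,\theta\le2\,\mathbb ER_0/L+1.\tag{14}$$
If all leaders are optimal and $r$ is the last block begun by time $T$, the holding phase has regret at most
$$\theta b_r+K+1.\tag{15}$$
Moreover $2^r\le T$, so $b_r\le L+(1+\eta)\log T$.

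**3) Inaccurate holding phases.** These occur only when $E'$ fails. Suppose the phase continues past block $r$. All quotas were then filled, so every monitored $j$ has reached $n=\max\{T_j^0,\lceil\rho_jb_r\rceil\}$ samples. By (13), $n\le hb_r$. Counts rise by at most one per step, so rule (iii) and the definition of $\Lambda$ give
$$|\hat f_j(n)-\hat\mu_j|\le2\eta\hat g_j,\qquad \Lambda\ge\rho_jb_r\,\mathrm{kl}(\hat f_j(n),\mu_j)-2\log(hb_r).\tag{16}$$

*Case 1: some leader is not optimal.* Let $k$ lead set $a$, and let $j\in\mathcal K_a$ have $\mu_j>\mu_k$.

- If $\mu_k<\hat\mu_k-3\eta\hat g_k$, the divergence in (16) for $k$ is at least $2\eta^2\hat g_k^2\ge1/\rho_k$.
- Otherwise $\mu_j>\hat\mu_j+(1-3\eta)\hat\Delta_{j,a}\ge\hat\mu_j+(1-3\eta)\hat g_j$. The divergence for $j$ is then at least $1/\rho_j$. This follows from monotonicity of $\mathrm{kl}$ if $\hat\delta_j>0$, and from Pinsker's inequality if $\hat\delta_j=0$.

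Either way $\Lambda\ge b_r-2\log(hb_r)$, which has probability at most $h^{-17}b_r^22^{-(1+\eta)r}$. Since $b_r\le2hr$ and $1/\eta\le h$, the expected number of holding steps in this case is at most
$$2h^4h^{-19}+\sum_{r\ge1}2^{r+1}h^4\cdot h^{-17}b_r^22^{-(1+\eta)r}\le1+Ch^{-11}\eta^{-3}\le C.$$

*Case 2: all leaders are optimal, but $|\hat\mu_j-\mu_j|>3\eta\hat g_j$ for some $j$.* The divergence in (16) for $j$ is at least $2\eta^2\hat g_j^2$. By (13), $\Lambda\ge b_r/h^2-2\log(hb_r)$. Since $\Lambda>L>1$ and $\log b_r\le2\sqrt{b_r}$, this forces $b_r\le Ch^4\Lambda$. The same bound holds for the last block begun, because $b_1\le L+1$ and $b_{r+1}\le b_r+1$. By (15), this case contributes at most
$$Ch^6\,\mathbb E\big[\Lambda\mathbf 1\{\Lambda>L\}\big]+K+1\le C(L+1)h^{-13}+K+1.$$

Inaccurate holding phases therefore contribute at most $CK$ per stage.

**4) Availability during the holding phase.** Lay out all blocks, whether or not the phase reaches them. Call block $r$ *deficient* if some set in $[A]$ is offered fewer than $rh^3$ times in it. Let $\sigma$ be the last deficient block, or 0 if there is none. It is independent of the learning phase, and hence of $\theta$.

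If $2^rhp_{\min}\ge2r$, Lemma 1 bounds the probability that block $r$ is deficient by $p_{\min}^{-1}\exp(-2^rh^4p_{\min}/8)$. The condition holds for $r\ge2\log_2(1/p_{\min})$. It holds for all $r$ when $hp_{\min}\ge1$. Summing over $r$ gives
$$\mathbb E\,\sigma\le C\log(2/p_{\min}),\qquad\text{and}\qquad\mathbb P(\sigma>0)\le1/h\ \text{ if }hp_{\min}\ge1.\tag{17}$$
The quotas of block $r$ total at most $K(hb_r+1)\le rh^3$, so rule (ii) applies only to deficient blocks.

Call an accurate holding phase *long* if it reaches block $\sigma+2$. Every set is offered in block $\sigma+1$, so in a long phase all sets were seen during learning. On $E'$, a long phase never ends.

**5) Cost of a long phase.** In a long phase, (12) gives $(1-6\eta)\hat\delta_j\le\delta_j\le(1+6\eta)\hat\delta_j$. For $\delta_j>0$, accuracy then implies
$$\hat\mu_j+2\eta\hat\delta_j\le\mu_j+5\eta\hat\delta_j\le\mu_j+12\eta\delta_j,$$
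$$\hat\mu_j+(1-3\eta)\hat\delta_j\ge\mu_j+(1-6\eta)\hat\delta_j\ge\mu_j+(1-12\eta)\delta_j.$$
So $\rho_j$ is at most the corresponding right-hand side of $P_3$ with $\zeta=12\eta$.

Take an optimal solution of that program, cap its entries at $h$, and set the entries with $\delta_k=0$ equal to $h$. The result is feasible for (3), since $\rho_j\le h$ and $\mathcal F_j\subseteq\mathcal C_j$. Hence
$$\theta\le\bar c:=\frac{1+6\eta}{1-6\eta}\,c(12\eta).\tag{18}$$

### D. Summing over stages

**Part (b).** Put $D_T=\eta^{-2}d(T)+K$. Apply part (a) with horizon $\min\{h,T\}$. It shows that a learning phase contributes at most $CD_T\log^2h$ by time $T$. A holding phase matters only if $h<T$, and then (14) gives $\mathbb E\theta\le CD_T\log h$. By (15) and step 3, the whole stage contributes at most $CD_T\log h\,(\log h+\log T)$.

Stages started by time $T$ have $h_\ell\le\max\{h_1,T^2\}$, and $\log h_\ell$ doubles at each stage. Summing proves (b).

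**Part (c).** Put $D=\eta^{-2}d+K$ and $\Gamma=NK/(\eta p_{\min}\Delta_{\min})$. By (15), an accurate phase that is not long costs at most $\theta(L+\sigma+1)+K+1$. By (18), a long phase costs at most $\theta L+K+1+(1+\eta)\bar c\log T$.

At most one stage has both a long phase and the event $E'$. The expected number of long phases is therefore at most $1+\sum_\ell h_\ell^{-19}\le1+\eta$. The terms containing $\log T$ total at most
$$(1+\eta)^2\,\bar c\log T\le(1+16\eta)\,c(12\eta)\log T.$$
By part (a), (14), (17) and step 3, all other terms of a started stage have expectation at most
$$CD\log h\,\big(\log h+\log(2/p_{\min})\big).\tag{19}$$

It remains to show that late stages are rarely started. Suppose that $E'$ holds, that all sets are seen and finished after learning, and that $\sigma=0$.

Let $j\in\mathcal K_a$ with $|\mathcal K_a|\ge2$. By Lemma 2, $j$ was active in a completed round $m$ with $\varepsilon_m<4g_{j,a}$. This is its own elimination round, or that of the runner-up if $j$ is optimal. Hence $T_j^0\ge4L/(\eta g_{j,a})^2$, and (11) gives $|\hat\mu_j-\mu_j|\le\eta g_{j,a}/2$. It follows that $\hat g_{j,a}\ge g_{j,a}/2$, so the entry test is passed. None of the three stopping rules can apply, and the stage never ends.

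Now suppose $E'$ holds and some set $a$ is unfinished after learning. Lemma 2 gives $u_a(t)\ge\Delta_{\min}$ for all $t\le h$. By Markov's inequality and (10), this has probability at most $CD\log^2h/(hp_{\min}\Delta_{\min})$. For $h\ge1/p_{\min}$, the stage therefore ends with probability at most
$$h^{-19}+p_{\min}^{-1}e^{-hp_{\min}}+\frac{CD\log^2h}{hp_{\min}\Delta_{\min}}+\frac1h.$$
Appendix B shows independently that $d\le6K/\Delta_{\min}$. So there is a universal $C_0\ge1$ such that this probability is at most $h^{-1/2}$ whenever $h\ge\Gamma^{C_0}$.

The sum of (19) over stages with $h_\ell\le\Gamma^{2C_0}$ is at most $CD\log^2\Gamma$. Each later stage is started with probability at most $h_\ell^{-1/4}$, so these stages add at most $CD\log\Gamma$. This proves (c). ∎

## Appendix B: Proof of Theorem 2

**The coefficient.** Let $v_{k,a}=2\gamma_{k,a}4^{\bar m}+2(4^{m_{k,a}}-4^{\bar m})_+$, omitting the second term when $k$ is optimal in $a$. Put $x_k=\sum_av_{k,a}$. Then $\sum_k\delta_kx_k\le c_S$.

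Suppose $\delta_j=\Delta_{j,a}>0$ and $i\in\mathcal F_j$. Since $o_i(\gamma)\ge1$ and $j\in\mathcal P_i$,
$$\sum_{k\in\mathcal P_i}x_k\ge2\cdot4^{\bar m}+2\big(4^{m_{j,a}}-4^{\bar m}\big)_+\ge2\cdot4^{m_{j,a}}>8/\delta_j^2.$$
By Pinsker's inequality, $P_3$ requires at most $1/(2(1-2\zeta)^2\delta_j^2)$. So $x/(16(1-2\zeta)^2)$ is feasible. For $\eta\le1/100$,
$$\frac{1+16\eta}{16(1-24\eta)^2}\le\frac{1.16}{16\cdot0.76^2}<\frac17.$$

**The remainder.** Fix $\tau$, start from $x=0$, and process the sets one at a time. For set $a$, go through $m=0,1,\dots$ and $j\in\mathcal G_{m,a}$. Increase $x_{j,a}$ until $\sum_bx_{j,b}\ge4^m$. Move to the next set if the capacity $\tau p_a$ runs out.

Give weight $\varepsilon_m$ to each unit added in round $m$. Action $j$ receives at most $4^m$ such units, and only when $\varepsilon_m\ge g_j$. The total weight is therefore $W\le2\sum_j1/g_j$. Each unit has gap at most its weight, so the first term of $P_2$ is at most $W$.

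If set $a$ runs out in round $m$, put $y_{a,m'}=1$ for all $m'\ge m$. This costs $2\tau p_a\varepsilon_m$, which is at most twice the weight of the units in set $a$. Set all other $y$ to zero. The solution is feasible, so $V(\tau)\le3W\le6\sum_j1/g_j$.

Finally, the margin of an optimal action equals the gap of the runner-up. Hence $6\sum_j1/g_j\le12\sum_a\sum_{j:\Delta_{j,a}>0}1/\Delta_{j,a}\le d_S$. ∎

## Appendix C: Proof of Theorem 3

### A. The asymptotic bound

Let $\delta_j=\Delta_{j,a}>0$. Obtain $\mu'$ from $\mu$ by raising $\mu_j$ to $\mu_j+\delta_j+\xi<1$, where $\xi>0$ is small and preserves Assumption 1. Let $F$ be the event that $j$ is pulled in set $a$ at least $p_aT/4$ times. Markov's inequality and Lemma 1 give
$$\mathbb P_\mu(F)\le\frac{4R_\mu(T)}{\delta_jp_aT},\qquad\mathbb P_{\mu'}(F^c)\le e^{-p_aT/8}+\frac{4R_{\mu'}(T)}{\xi p_aT}.$$
By consistency and Lemma 1(iv)–(v), $\mathbb E_\mu[n_j]\,\mathrm{kl}(\mu_j,\mu_j')\ge(1-o(1))\log T$. Let $\xi\to0$. The expected pull counts, divided by $\log T$, then satisfy the constraints of $P_3$ at $\zeta=0$ up to a factor $1-o(1)$. Each pull of $k$ costs at least $\delta_k$, which proves (a).

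### B. The local bound

Fix a policy whose regret is at most $M'=M+1$ throughout the ball, and fix $\tau\le T$. Put $H=\lceil\log_2(4KT)\rceil$ and $Z=2\cdot10^7M'H^6$. Gaps without a superscript refer to $\mu$.

**Claim.** *For every $m\ge m_0$, with $\varepsilon=\varepsilon_m$, there are an allocation $x\ge0$ and a family $\mathcal O\subseteq[A]$ such that*
$$\sum_jx_{j,a}\le\frac{\tau p_a}H\ \ \forall a,\qquad\sum_{a,j}\Delta_{j,a}x_{j,a}\le Z,\qquad\tau\varepsilon\sum_{a\in\mathcal O}p_a\le HZ,$$
*and $o_j(x)\ge\varepsilon^{-2}$ whenever $a\notin\mathcal O$ and $j\in\mathcal G_{m,a}$.*

The claim implies (b). Add the allocations for the $H$ rounds $m_0\le m<m_0+H$, and put $y_{a,m}=1$ on the corresponding families. Put $y_{a,m}=1$ for all later rounds, which costs at most $2T2^{-H}\le1$. This solution is feasible and has value at most $H(Z+HZ)+1\le CM'H^8$.

**1) Open sets.** For a set $J$ of actions and a radius $b$, define
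$$\overline\mu_k=\mu_k+b\mathbf 1_J(k),\qquad\underline\mu_k=\mu_k-b\mathbf 1_J(k),\qquad Q_a=\Big\{j\in\mathcal K_a:\overline\mu_j\ge\max_{k\in\mathcal K_a}\underline\mu_k\Big\}.$$
Call $a$ *open* if $|Q_a|\ge2$ and $Q_a\cap J\ne\emptyset$, and *closed* otherwise. Let $s_a=|Q_a\cap J|$ for open sets and $s_a=0$ for closed sets. Shrinking $J$ or $b$ cannot enlarge $Q_a$ or $s_a$. Closed sets have two properties.

First, if $b\ge\varepsilon$ and $a$ is closed, then $\mathcal G_{m,a}\cap J=\emptyset$. Otherwise an action in this intersection and the best other action of $\mathcal K_a$ would both lie in $Q_a$.

Second, if $a$ is closed and $k$ is optimal in it, then
$$\Delta_{j,a}\ge b\big(\mathbf 1_J(j)+\mathbf 1_J(k)\big)\qquad\forall j\in\mathcal K_a\setminus\{k\}.\tag{20}$$
To see this, note that $Q_a$ contains $k$ and every maximizer of $\underline\mu$ in $\mathcal K_a$. If $Q_a=\{k\}$, then $\overline\mu_j<\underline\mu_k$. If $Q_a\cap J=\emptyset$, then $k\notin J$, and $\mu_j+b<\mu_k$ for every $j\in J\cap\mathcal K_a$.

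**2) The iteration.** Let $\xi=\varepsilon/(4H^2)$. Start with $J=[K]$, $b=2\varepsilon$ and $x=0$. Let $P$ be the total probability of the open sets. Stop if $\tau\varepsilon P\le HZ$. Otherwise put
$$t'=\Big\lceil\frac{128HM'}{\xi P}\Big\rceil\le\frac{1024H^3M'}{\varepsilon P}\le\frac{1024H^2M'\tau}Z\le T.\tag{21}$$
For each $l\in[H]$, define a prior as follows. Include each action of $J$ in a random set $B$ independently with probability $2^{-l}$, and let
$$\nu_j=\begin{cases}\mu_j+(b-\xi)&j\in B,\\ \mu_j-(b-\xi)&j\in J\setminus B,\\ \mu_j&j\notin J.\end{cases}$$
These instances lie in the ball. Let $x^{(l)}_{j,a}$ be the expected number of pulls of $j$ in set $a$ during the first $t'$ steps, under this prior. Add $2400\sum_lx^{(l)}$ to $x$, and continue with
$$J'=\Big\{j\in J:2400\sum_lo_j(x^{(l)})<\varepsilon^{-2}\Big\},\qquad b'=b-2\xi.$$
Primed quantities below refer to $(J',b')$. We run at most $2H^2$ iterations, so the radius stays at least $\varepsilon$.

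**3) Sets that make no progress cause regret.** Call an open set $a$ *stalled* if $s_a'>s_a/2$. Fix such a set and a time $t\le t'$. Choose $l\in[H]$ so that $q=2^{-l}$ satisfies $1/4<qs_a\le1/2$. We show that, under prior $l$ and given $a_t=a$, the expected regret at time $t$ is at least $\xi/64$.

Let $E_0=\{B\cap Q_a=\emptyset\}$. For $j\in Q_a'\cap J'$, let $E_j=\{B\cap Q_a=\{j\}\}$. These events are disjoint, with $\mathbb P(E_0)\ge1/2$ and $\mathbb P(E_j)\ge q/2$.

The set $B\setminus Q_a$ has the same law given $E_0$ as given $E_j$. For each of its values, the two instances differ only at $j$, and by at most $4\varepsilon$. All means lie in $[1/8,7/8]$, so one observation of $j$ has divergence at most $147\varepsilon^2$. By Lemma 1, the divergence between the two laws of the first $t'$ steps is at most
$$147\varepsilon^2\,\mathbb E[n_j\mid E_0]\le294\,\varepsilon^2o_j(x^{(l)})<\frac{294}{2400}<\frac18.$$
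Their total variation distance is thus at most $1/4$. Let $\alpha_j=\mathbb P(j_t=j\mid E_0,a_t=a)$. Since $a_t$ is independent of $B$ and of the past,
$$\mathbb P(j_t\ne j\mid E_j,a_t=a)\ge3/4-\alpha_j.$$

On $E_j$, action $j$ beats every other action of $\mathcal K_a$ by at least $\xi$. Indeed, $\nu_j=\overline\mu_j'+\xi\ge\max_{\mathcal K_a}\underline\mu'+\xi$. Any $k\in\mathcal K_a\setminus B$ has $\nu_k\le\underline\mu_k'$. Any other $k\in\mathcal K_a\cap B$ lies outside $Q_a$, so $\nu_k\le\overline\mu_k<\max_{\mathcal K_a}\underline\mu\le\max_{\mathcal K_a}\underline\mu'$.

If $s_a'\ge2$, use $\sum_j\alpha_j\le1$. The regret is at least
$$\frac{q\xi}2\Big(\frac{3s_a'}4-1\Big)\ge\frac{q\xi s_a'}8\ge\frac{q\xi s_a}{16}\ge\frac\xi{64}.$$
If $s_a'=1$, then $s_a=1$ and $q=1/2$. Write $Q_a\cap J=\{j\}$. There is an action $k\in Q_a'\setminus\{j\}$, and it lies outside $J$. On $E_0$ we have $\nu_k=\mu_k\ge\underline\mu_j'=\nu_j+\xi$. Both $E_0$ and $E_j$ have probability $1/2$, so the regret is at least $\frac\xi2\alpha_j+\frac\xi2(\frac34-\alpha_j)=\frac{3\xi}8$.

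Now sum over priors, stalled sets and times. This gives $\frac{t'\xi}{64}\sum_{a\text{ stalled}}p_a\le HM'$. By (21), the stalled sets have total probability at most $P/2$.

**4) Termination.** Let $\Phi=\sum_{a\text{ open}}p_a\log_2(2s_a)$, so that $P\le\Phi\le HP$. Each open set that is not stalled lowers $\Phi$ by at least $p_a$. One iteration therefore multiplies $\Phi$ by at most $1-1/(2H)$. After $2H^2$ iterations we would have $P\le He^{-H}\le H/T$, so the stopping condition is met by then.

Let $\mathcal O$ be the family of open sets at termination. If $a\notin\mathcal O$ and $j\in\mathcal G_{m,a}$, then $j\notin J$ by step 1. So $j$ was removed in some iteration, and $o_j(x)\ge\varepsilon^{-2}$.

**5) Capacity and cost.** Each $x^{(l)}$ satisfies $\sum_jx^{(l)}_{j,a}=t'p_a$. By (21),
$$\sum_jx_{j,a}\le2H^2\cdot2400H\cdot\frac{1024H^2M'\tau}Z\,p_a\le\frac{\tau p_a}H.$$
In an open set, $\Delta_{j,a}\le\Delta^\nu_{j,a}+4\varepsilon$. In a closed set with optimal action $k$, (20) gives, for $j\ne k$,
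$$\Delta^\nu_{j,a}\ge\nu_k-\nu_j\ge\Delta_{j,a}-(b-\xi)\big(\mathbf 1_J(j)+\mathbf 1_J(k)\big)\ge\frac\xi b\Delta_{j,a}\ge\frac{\Delta_{j,a}}{8H^2}.$$
Each $x^{(l)}$ therefore costs at most $8H^2M'+4\varepsilon Pt'\le4104H^3M'$ under $\mu$. The total cost is at most $2H^2\cdot2400H\cdot4104H^3M'\le Z$. This proves the claim and part (b).

### C. The minimax bound

For $\mu\in[0,1]^K$, put $\tilde\mu=\frac12+\frac\mu{16}$. All gaps and margins are divided by 16. The substitution $x\mapsto256x$, $\tau\mapsto256\tau$, $m\mapsto m+4$ shows that $d^{(4)}_{\tilde\mu}(256T)=16\,d_\mu(T)$. Restarting a policy every $T$ steps gives $M(256T)\le256M(T)$. Applying (b) to $\tilde\mu$ proves (c).

### D. Unknown availability

Let $k=5s^3$. The graph has an action $0$, together with $k$ hubs and $k$ pairs of actions. Every action observes itself. In addition, action $0$ observes all hubs, and hub $i$ observes both members of pair $i$. Action $0$ has mean $1/2+1/s$, and the hubs have mean $1/2$. In each pair, an independent fair coin gives one member mean 1 and the other mean 0.

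Choose $S\subseteq[k]$ uniformly with $|S|=s^2$. Each pair in $S$ is an activation set with probability $s^{-3}$. The remaining probability $1-1/s\ge1/2$ goes to the set formed by action $0$ and all hubs.

To bound $V(\tau)$, allocate $\tau/4$ pulls to action $0$. A required round of the hub set remains uncovered only if $\tau<4s^2$, and its total penalty is then at most $4\sqrt\tau\le8s$. The pairs require only round 0. If $\tau\ge4s^2$, pull each hub in $S$ once, at total cost $s$. Otherwise pay the penalty $\tau/s\le4s$. Hence $d\le12s$.

Now let $T=s^3$, and let $Y$ be the number of hub pulls. Expectations include the random instance. We may assume $\mathbb EY\le s^3$, since otherwise the regret exceeds $s^2$. The expected number of distinct pairs offered is at least $(1-1/e)s^2$.

Given the past, a newly offered pair is uniform among the pairs not offered before, and there are at least $4s^3$ of these. So the expected number of pairs already revealed at their first appearance is at most $s^2\,\mathbb EY/(4s^3)\le s^2/4$. Every other first appearance costs $1/2$ in expectation. The average regret is therefore at least $\frac12(1-\frac1e-\frac14)s^2\ge s^2/6$, and some instance has at least this regret. ∎

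## Appendix D: Supplementary Material

**Lemma 1 (Standard inequalities; see [25]).**

*(i) If $\bar X$ averages $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, then $\mathbb P(n\,\mathrm{kl}(\bar X,\mu)\ge x)\le2e^{-x}$.*

*(ii) A binomial variable with mean $v$ is below $v/2$ with probability at most $e^{-v/8}$.*

*(iii) We have $2(x-y)^2\le\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. For $x\le y$, $\mathrm{kl}(x,y)$ decreases in $x$ and increases in $y$.*

*(iv) For laws $P,Q$ and any event $F$, we have $|P(F)-Q(F)|\le\sqrt{\mathrm{KL}(P,Q)/2}$ and $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.*

*(v) In the graph model, the divergence between the laws of a policy's history under $\mu$ and under $\nu$ is $\sum_j\mathbb E_\mu[n_j]\,\mathrm{kl}(\mu_j,\nu_j)$, by the chain rule.*

**Lemma 2.** *On $E$, the following hold for every set $a$ and every round $m$ reached within $T$ steps.*

*(i) $\mathcal B_{m,a}$ contains all optimal actions, and each $j\in\mathcal B_{m,a}$ has $\Delta_{j,a}\le\varepsilon_m$.*

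*(ii) If $j$ has been eliminated in round $m$, then $\varepsilon_m/4<\Delta_{j,a}\le\varepsilon_m$.*

*(iii) If $|\mathcal B_{m,a}|\ge2$, then $\mathcal B_{m,a}\subseteq\mathcal G_{m,a}$.*

*Proof.* Statement (i) holds for $m=0$. Suppose it holds for $m$ and round $m$ is completed. Then $n(m)\le T$, so every empirical difference in (1) is within $\varepsilon_m/8$ of the true difference. Optimal actions therefore survive. A survivor has gap at most $3\varepsilon_m/8+\varepsilon_m/8=\varepsilon_{m+1}$. An eliminated action has gap above $3\varepsilon_m/8-\varepsilon_m/8=\varepsilon_m/4$. This proves (i) and (ii).

For (iii), the margin of a suboptimal action is its gap. The margin of an optimal action is at most the gap of any other active action. ∎

**Lemma 3.** *Let $\mathcal H$ be a finite class of functions $[A]\to\{0,1\}$, and let $a_1,\dots,a_n$ be i.i.d. with law $p$. Then*
$$\mathbb E\max_{\phi\in\mathcal H}\Big[\frac n2\sum_ap_a\phi(a)-\sum_{s\le n}\phi(a_s)\Big]\le\log|\mathcal H|.$$

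*Proof.* Let $Y_\phi$ be the bracketed quantity, and let $q=\sum_ap_a\phi(a)$. Then
$$\mathbb Ee^{Y_\phi}=e^{nq/2}\big(1-(1-e^{-1})q\big)^n\le1.$$
By Jensen's inequality, $\mathbb E\max_\phi Y_\phi\le\log\sum_\phi\mathbb Ee^{Y_\phi}\le\log|\mathcal H|$. ∎
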